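\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\cN{\mathcal{N}}
\def\cD{\mathcal{D}}
\def\cX{\mathcal{X}}
\def\bR{\mathbb{R}}

\begin{document}

\title{The distributed biased min-consensus protocol without small-gain theorems: short stability proofs for non-negative states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed biased min-consensus protocol (DBMC) computes, in continuous time, the distances from the nodes of a connected, positively weighted graph to a set of sources. Mo and Wang used a network small-gain theorem to construct an exponential input-to-state stability Lyapunov function for DBMC, assuming non-negative initial states, bounded perturbations that keep the weights positive, and a gain in a graph-dependent range. This paper shows by a short calculation that the largest relative error is such a function. Under the same hypotheses on states and weights, the proof covers every positive gain, gives explicit constants and uses no small-gain theory. For unperturbed weights and overestimated initial states, the two pre-specified finite time convergence theorems of Mo and Wang are also recovered, by choosing two values of a parameter in one scalar estimate.
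\end{abstract}

\begin{IEEEkeywords}
Biased Min-consensus, Shortest Paths, Input-to-State Stability, Relative Error, Pre-specified Finite Time Control
\end{IEEEkeywords}

\section{Introduction}
In a consensus protocol, agents use the states of their neighbors to approach a common value. If each agent adds the edge weight to every state it receives and tracks the smallest sum, while some source agents stay at zero, the network computes shortest path distances instead. This is the distributed biased min-consensus protocol (DBMC) of Zhang and Li \cite{ZL}.

Global asymptotic stability of DBMC was established in \cite{ZL}, and exponential stability from overestimated initial states in \cite{MY}. Mo and Wang \cite[Theorem 5]{MW} allow arbitrary non-negative initial states and perturbed weights. Their theorem provides an exponential input-to-state stability (ISS) Lyapunov function when the gain satisfies $1<\eta<1/\zeta$, where $\zeta<1$ depends on the graph. The proof derives an ISS estimate for each node, forms a gain matrix and examines its cycles. It then invokes a cycle criterion, an existence theorem for linear scalings, and the Lyapunov construction of \cite{DRW}. The discrete-time protocol with delays has likewise been treated by a small-gain theorem \cite{MYHD}.

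For overestimated initial states and unperturbed weights, \cite{MW} also gives two time-varying gains. The practical pre-specified finite time (PPT) gain brings the error below a chosen level by a deadline, and the pre-specified finite time (PT) gain brings it to zero. That analysis occupies ten lemmas. Huang, Zhou and Mo \cite[Lemmas 1 and 4]{HZM} later bounded the PT error by integrating along a shortest path and estimating the resulting sum with Stirling's formula. Mo, Qin and Dasgupta \cite{MQD} obtain PT convergence, for a more general protocol, from an exponential bound and a change of time.

This paper gives direct proofs of the three convergence results of \cite{MW}. Its contributions are the following.
\begin{itemize}
\item For overestimated initial states and unperturbed weights, one induction yields both the PPT and the PT theorem. The estimate has the same shape as those in \cite{HZM,MQD}, but is proved by a single comparison with an exponential.
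\item For non-negative states and perturbed weights, the largest relative error is an exponential ISS Lyapunov function for every $\eta>0$ (Theorem \ref{th:iss}). This is the main result. One inequality, Lemma \ref{le:key}, replaces the gain matrix, the cycle condition and the three external theorems.
\end{itemize}

The ingredients have precedents in dynamic programming. Lemma \ref{le:key} adapts the argument by which Lincoln and Rantzer \cite{LR} bound the relative error of value iteration when the optimal cost is at most a multiple of the stage cost. Weighted maximum norms are classical for stochastic shortest paths \cite{BT}, and Borkar and Soumyanath \cite{BS} use the distance to a fixed point as a Lyapunov function for flows $\dot x=B(x)-x$. Error bounds proportional to the distances appear, for overestimated initial states, in \cite[Theorem 1]{HZM}. The function constructed in \cite{MW} is itself a weighted maximum norm; the observation made here is that the distances can serve as its weights. None of these results is assumed below.

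Section \ref{sec:pre} fixes the setting, Section \ref{sec:pt} treats the two time-varying gains, and Section \ref{sec:iss}, which is independent of Section \ref{sec:pt}, proves the main result. Section \ref{sec:ex} gives examples and Section \ref{sec:con} concludes. Lemmas \ref{le:inv} and \ref{le:path} are proved in the Appendix.

\section{Preliminary knowledge}\label{sec:pre}
Let $G=(V,E)$ be a graph with edge weights $w_{ij}$, neighbor sets $\cN(i)$ and source set $S$, and put $I=V\setminus S$. The following is assumed throughout.
\begin{assumption}\label{as:main}
$G$ is finite, connected and undirected, all $w_{ij}$ are positive, and $S$ and $I$ are non-empty.
\end{assumption}
Let $d_i$ be the distance from $i$ to $S$, and define
\[
B_i(x)=\min_{j\in\cN(i)}\{x_j+w_{ij}\},\qquad i\in I.
\]
Then $d_i=0$ on $S$ and $d_i=B_i(d)$ on $I$. With $m$ the least edge weight and $L=\max_i d_i$, we have $m\le d_i\le L$ on $I$.
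\begin{definition}
A true parent of $i\in I$ is a neighbor $j$ with $d_i=d_j+w_{ij}$. The effective diameter $\cD(G)$ is the largest number of nodes on a shortest path from a node to $S$.
\end{definition}

DBMC keeps $x_i(t)=0$ for $i\in S$, while for $i\in I$
\begin{equation}\label{eq:dbmc}
\dot x_i=\eta(t)\Big(\min_{j\in\cN(i)}\{x_j+w_{ij}+u_{ij}(t)\}-x_i\Big).
\end{equation}
The gain $\eta$ is non-negative and locally integrable on an interval $[0,T)$, $T\le\infty$. The perturbation $u$ is measurable and bounded, and need not be symmetric. We write $|\cdot|_\infty$ for the maximum norm and $\|u\|_\infty=\sup_t|u(t)|_\infty$. Vector inequalities are componentwise. The error is $e=x-d$; it vanishes on $S$.

The right side of (\ref{eq:dbmc}) is globally Lipschitz in $x$ with constant $2\eta(t)$. Hence each initial state gives a unique locally absolutely continuous solution on $[0,T)$.

We differentiate maxima by the following rule. If $M$ is the maximum of finitely many locally absolutely continuous functions $y_k$, then $M$ is locally absolutely continuous and, for almost every $t$,
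\begin{equation}\label{eq:max}
\dot M(t)=\dot y_k(t)\quad\text{whenever } y_k(t)=M(t).
\end{equation}
Indeed, $M-y_k$ has a minimum at such a $t$. The rule gives two invariant sets.

\begin{lemma}\label{le:inv}
Consider (\ref{eq:dbmc}) on $[0,T)$.

(a) If $x(0)\ge0$ and $w_{ij}+u_{ij}(t)\ge0$ for all edges and times, then $x(t)\ge0$ for all $t$.

(b) If $x(0)\ge d$ and $u=0$, then $x(t)\ge d$ for all $t$.
\end{lemma}

\section{Pre-specified finite time control strategies}\label{sec:pt}
This section uses the hypotheses of \cite[Section III]{MW}.
\begin{assumption}\label{as:over}
$u=0$ and $x(0)\ge d$.
\end{assumption}
Put $\tau(t)=\int_0^t\eta(s)\,ds$. Both strategies rest on one estimate.
\begin{lemma}\label{le:path}
Suppose Assumptions \ref{as:main} and \ref{as:over} hold, and let $i$ have a shortest path to $S$ with $\ell\ge1$ edges. For all $\theta\in(0,1)$ and $t\in[0,T)$,
\begin{equation}\label{eq:path}
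0\le e_i(t)\le\theta^{1-\ell}\exp\big(-(1-\theta)\tau(t)\big)\,|e(0)|_\infty .
\end{equation}
If $\ell=1$, this also holds for $\theta=0$, with $0^0=1$.
\end{lemma}

\subsection{The practical pre-specified finite time strategy}
Fix $T_s,\delta>0$. Let $\varepsilon$ be non-decreasing and absolutely continuous on $[0,T_s]$, with $\varepsilon(0)=0$ and $\varepsilon(T_s)=1$. Every time base generator of \cite{MW} has these properties. The PPT gain is the $T_s$-periodic function with
\begin{equation}\label{eq:ppt}
\eta(t)=\frac{\dot\varepsilon(t)}{1-\varepsilon(t)+\delta},\qquad 0\le t<T_s .
\end{equation}
The next theorem is \cite[Lemma 5 and Theorem 2]{MW}, with the factor $\ell$ there reduced to $\min\{\ell,3\}$.
\begin{theorem}\label{th:ppt}
Suppose Assumptions \ref{as:main} and \ref{as:over} hold and the gain is (\ref{eq:ppt}). If $i$ has a shortest path to $S$ with $\ell\ge1$ edges, then
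\[
|e_i(t)|\le\min\{\ell,3\}\,\frac{\delta}{1+\delta}\,|e(0)|_\infty
\]
for all $t\ge\ell T_s$, and in particular for all $t\ge(\cD(G)-1)T_s$.
\end{theorem}
\begin{proof}
Each period adds $\ln\frac{1+\delta}{\delta}$ to $\tau$, so $\exp(-\tau(t)/\ell)\le\frac{\delta}{1+\delta}$ for $t\ge\ell T_s$. Take $\theta=1-1/\ell$ in (\ref{eq:path}). The factor $\theta^{1-\ell}$ equals $\ell$ for $\ell=1,2$, and equals $(1+\frac1{\ell-1})^{\ell-1}<3$ for $\ell\ge3$.
\end{proof}

\subsection{The pre-specified finite time strategy}
Fix finite $T,\gamma,h>0$ and put $\rho(t)=(T/(T-t))^{1+h}$. The PT gain is
\begin{equation}\label{eq:pt}
\eta(t)=\gamma+2\frac{\dot\rho(t)}{\rho(t)}=\gamma+\frac{2(1+h)}{T-t},\qquad 0\le t<T,
\end{equation}
with $\eta(t)=0$ for $t\ge T$. A solution on $[0,\infty)$ is a continuous function that solves (\ref{eq:dbmc}) on both sides of $T$. The next theorem contains \cite[Theorems 3 and 4]{MW}, where $h>1$ is an integer. The range $h>0$ already appears in \cite{MQD}.
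\begin{theorem}\label{th:pt}
Suppose Assumptions \ref{as:main} and \ref{as:over} hold and the gain is (\ref{eq:pt}). Then (\ref{eq:dbmc}) has a unique solution on $[0,\infty)$. It is continuously differentiable, satisfies (\ref{eq:dbmc}) at every time, and equals $d$ for all $t\ge T$.
\end{theorem}
\begin{proof}
On $[0,T)$ we have $\tau=\gamma t+2\ln\rho$, so (\ref{eq:path}) with $\theta=1/2$ gives $|e(t)|_\infty=O((T-t)^{1+h})$. Since $|B_i(x)-B_i(d)|\le|e|_\infty$,
\[
|\dot x(t)|_\infty\le2\eta(t)|e(t)|_\infty=O((T-t)^h).
\]
Thus $x\to d$ and $\dot x\to0$ as $t\uparrow T$, and extending $x$ by the constant $d$ gives a continuously differentiable solution. Any solution agrees with this one on $[0,T)$, hence at $T$ by continuity, and is constant afterwards.
\end{proof}

\section{Relative error based analysis}\label{sec:iss}
Now let $\eta>0$ be constant. The following is implied by \cite[Assumption 3]{MW}, which in addition keeps the perturbed weights away from zero.
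\begin{assumption}\label{as:pos}
$x(0)\ge0$, and $w_{ij}+u_{ij}(t)\ge0$ for all edges and times.
\end{assumption}
Regard $e$ as a vector in $\bR^I$ and write (\ref{eq:dbmc}) as $\dot e=F(e,u)$. By Lemma \ref{le:inv}(a), under Assumption \ref{as:pos} the state space is
\[
\cX=\{e: d+e\ge0\}.
\]
For a locally Lipschitz $W$, let $\partial W(e)$ be its Clarke gradient, the convex hull of all limits of $\nabla W$ along sequences tending to $e$.
\begin{definition}\label{def:lyap}
A locally Lipschitz $W:\bR^I\to[0,\infty)$ is an exponential ISS Lyapunov function on $\cX$ if there are $c_1,c_2,b,\kappa>0$ and $\chi\in\mathcal K_\infty$ such that $c_1|e|_\infty^b\le W(e)\le c_2|e|_\infty^b$ for all $e$, and
\begin{equation}\label{eq:imp}
W(e)\ge\chi(|u|_\infty)\ \Longrightarrow\ \langle\xi,F(e,u)\rangle\le-\kappa W(e)
\end{equation}
for all $e\in\cX$, all input values $u$ and all $\xi\in\partial W(e)$.
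\end{definition}
\begin{remark}
This is \cite[Definition 5]{MW} on the states allowed by the hypotheses of \cite[Theorem 5]{MW}. That definition is worded for all real states, but the theorem assumes non-negativity and its proof uses it. Section \ref{sec:ex} shows that the assumption cannot be dropped. The choice of norm affects only the constants.
\end{remark}

Our candidate is the largest relative error,
\begin{equation}\label{eq:W}
W(e)=\max_{i\in I}\frac{|e_i|}{d_i}.
\end{equation}
If $W(e)=v$, a node attaining the maximum has error of size $vd_i$. The next lemma says that the value it is tracking is closer to $d_i$ by at least $vm$.

\begin{lemma}\label{le:key}
Let $e\in\cX$, $x=d+e$ and $v=W(e)$. Then
\[
|B_i(x)-d_i|\le v(d_i-m)\qquad\text{for all } i\in I.
\]
\end{lemma}
\begin{proof}
We have $|x_j-d_j|\le vd_j$ for all $j\in V$, sources included. If $j$ is a true parent of $i$, then
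\[
B_i(x)-d_i\le x_j-d_j\le vd_j\le v(d_i-m).
\]
Next put $a=\min\{v,1\}$. As $x\ge0$, every neighbor $j$ of $i$ has $x_j\ge(1-a)d_j$, so
\begin{align*}
x_j+w_{ij}&\ge(1-a)(d_j+w_{ij})+aw_{ij}\\
&\ge(1-a)d_i+am.
\end{align*}
Hence $d_i-B_i(x)\le a(d_i-m)\le v(d_i-m)$.
\end{proof}

\begin{theorem}\label{th:iss}
Suppose Assumptions \ref{as:main} and \ref{as:pos} hold, and let $\eta>0$ be any constant. Put $p=\eta m/L$. Then (\ref{eq:W}) is an exponential ISS Lyapunov function on $\cX$, with $b=1$, $\kappa=p/2$ and $\chi(s)=2s/m$. Moreover, DBMC is exponentially ISS: for all $t\ge0$,
\begin{equation}\label{eq:iss}
|e(t)|_\infty\le\frac Lm\Big(\exp(-pt)\,|e(0)|_\infty+\|u\|_\infty\Big).
\end{equation}
\end{theorem}
\begin{proof}
Since $m\le d_i\le L$ on $I$,
\begin{equation}\label{eq:norm}
|e|_\infty/L\le W(e)\le|e|_\infty/m .
\end{equation}
The function $W$ is the maximum of the linear functions $\sigma e_i/d_i$, with $i\in I$ and $\sigma=\pm1$. Call one of them active at $e$ if it attains the maximum there. Let $e\in\cX$ and $v=W(e)$, and let $r$ satisfy $|u|_\infty/m\le r\le v$. The perturbation moves the minimum in (\ref{eq:dbmc}) by at most $mr$. For an active function we have $\sigma e_i=vd_i$, so Lemma \ref{le:key} gives
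\begin{align}
\frac{\sigma F_i(e,u)}{d_i}&\le\frac{\eta}{d_i}\big(|B_i(x)-d_i|+mr-vd_i\big)\nonumber\\
&\le-\frac{\eta m}{d_i}(v-r)\le-p(v-r).\label{eq:dec}
\end{align}
Near $e$, only functions active at $e$ can attain the maximum, so every $\xi\in\partial W(e)$ is a convex combination of their gradients. If $v\ge2|u|_\infty/m$, then (\ref{eq:dec}) with $r=v/2$ therefore gives $\langle\xi,F(e,u)\rangle\le-pv/2$, which is (\ref{eq:imp}).

Along a solution, take $r=\|u\|_\infty/m$ and $M(t)=\max\{W(e(t))-r,0\}$. By (\ref{eq:max}) and (\ref{eq:dec}), $\dot M\le-pM$ almost everywhere. Hence
\[
W(e(t))\le\exp(-pt)\,W(e(0))+r,
\]
and (\ref{eq:norm}) turns this into (\ref{eq:iss}).
\end{proof}

\begin{remark}
To keep the source coordinates, as \cite{MW} does, use the norm $\max\{W(e),\max_{i\in S}|e_i|/m\}$ on $\bR^V$. It satisfies (\ref{eq:norm}) and agrees with $W$ near each non-zero point of $\cX$. At $e=0$ the premise of (\ref{eq:imp}) forces $u=0$, and $F(0,0)=0$.
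\end{remark}

\begin{remark}
The variant of DBMC in \cite[Remark 6]{MW} has $|x_j|$ in place of $x_j$ inside the minimum. Since $\big||x_j|-d_j\big|\le|e_j|$, Lemma \ref{le:key} applied to the vector $(|x_j|)_{j\in V}$ gives (\ref{eq:dec}) for every $e\in\bR^I$. For this variant, Theorem \ref{th:iss} thus holds on all of $\bR^I$ and for all bounded inputs, without Assumption \ref{as:pos}.
\end{remark}

\section{Examples}\label{sec:ex}
Take the path with nodes $1,2,3$ in this order, unit weights, $S=\{1\}$ and a constant gain $\eta$. Here $d=(0,1,2)$. Explicit solutions show that neither half of Assumption \ref{as:pos} can be dropped for (\ref{eq:dbmc}), and that the input coefficient in (\ref{eq:iss}) can be attained.

\emph{Negative states.} Let $u=0$ and $x_2(0)=x_3(0)=-R<0$. Then $x_2(t)=x_3(t)=-R+\eta t$ for $t\le R/\eta$. At time $R/(2\eta)$ the error is still more than half its initial size. As $R$ is arbitrary, no bound $|e(t)|_\infty\le c\exp(-qt)|e(0)|_\infty$ with fixed $c,q>0$ holds for all real initial states.

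\emph{Negative weights.} Let $x(0)=0$ and $u_{23}=u_{32}=-2$, with the other inputs zero. Then $x_2(t)=x_3(t)=-\eta t$, which is unbounded.

\emph{The input coefficient.} If all $u_{ij}$ equal a constant $c>0$, then $x=(1+c)d$ is an equilibrium, and its error is $|e|_\infty=2c=(L/m)\|u\|_\infty$.

\section{Conclusions}\label{sec:con}
When errors are measured relative to the true distances, exponential ISS of DBMC with non-negative states and weights reduces to the one inequality of Lemma \ref{le:key}, and holds for every positive gain. For overestimated initial states and unperturbed weights, the PPT and PT theorems are the cases $\theta=1-1/\ell$ and $\theta=1/2$ of Lemma \ref{le:path}. The rate $\eta m/L$ is not claimed to be optimal for a given graph.

\begin{thebibliography}{10}

\bibitem{ZL}
Y.~Zhang and S.~Li, ``Distributed biased min-consensus with applications to shortest path planning,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~10, pp. 5429--5436, 2017.

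\bibitem{MY}
Y.~Mo and L.~Yu, ``A Lyapunov analysis of the continuous-time adaptive Bellman--Ford algorithm,'' \emph{Systems \& Control Letters}, vol. 157, 105045, 2021.

\bibitem{MW}
Y.~Mo and H.~Wang, ``The distributed biased min-consensus protocol revisited: pre-specified finite time control strategies and small-gain based analysis,'' arXiv:2405.08599, 2024. Journal version, with S.~Li and W.~Yu, in \emph{IEEE Trans. Autom. Control}, 2025. All numbering and comparisons here refer to the arXiv version.

\bibitem{DRW}
S.~N. Dashkovskiy, B.~S. R\"uffer, and F.~R. Wirth, ``Small gain theorems for large scale systems and construction of ISS Lyapunov functions,'' \emph{SIAM J. Control Optim.}, vol.~48, no.~6, pp. 4089--4118, 2010.

\bibitem{MYHD}
Y.~Mo, W.~Yu, H.~Hou, and S.~Dasgupta, ``Razumikhin-type ISS Lyapunov function and small gain theorem for discrete time time-delay systems with application to a biased min-consensus protocol,'' \emph{Automatica}, vol. 174, 112111, 2025.

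\bibitem{HZM}
Z.~Huang, W.~Zhou, and Y.~Mo, ``An early termination strategy for the distributed biased min-consensus protocol under disturbances,'' arXiv:2509.19832, 2025.

\bibitem{MQD}
Y.~Mo, J.~Qin, and S.~Dasgupta, ``Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman-Ford algorithm,'' arXiv:2607.26424, 2026.

\bibitem{LR}
B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, pp. 1249--1260, 2006.

\bibitem{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis, \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem{BS}
V.~S. Borkar and K.~Soumyanath, ``An analog scheme for fixed point computation. I. Theory,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~44, no.~4, pp. 351--355, 1997.

\end{thebibliography}

\appendix

\noindent{\bf Proof of Lemma \ref{le:inv}:}
Put $z=0$ in case (a) and $z=d$ in case (b). In both cases $z_j+w_{ij}+u_{ij}\ge z_i$ on every edge. Let $M=\max_{i\in V}(z_i-x_i)$, so that $M(0)=0$. If the maximum is attained at $i\in I$, then every neighbor $j$ satisfies
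\[
x_j+w_{ij}+u_{ij}\ge z_j-M+w_{ij}+u_{ij}\ge z_i-M=x_i,
\]
so $\dot x_i\ge0$. If it is attained at a source $i$, then $\dot x_i=0$. By (\ref{eq:max}), $\dot M\le0$ almost everywhere, and thus $x(t)\ge z$. \hfill$\square$

\medskip
\noindent{\bf Proof of Lemma \ref{le:path}:}
The lower bound is Lemma \ref{le:inv}(b). For the upper bound we induct on $\ell$. Let $y(t)$ be the right side of (\ref{eq:path}), so that $\dot y=\eta(\theta y-y)$ and $y(0)\ge e_i(0)$. Let $j$ be the node after $i$ on the path. Then $e_j\le\theta y$: for $\ell=1$ because $e_j=0$, and otherwise by the induction hypothesis. Since $j$ is a true parent of $i$,
\[
\dot e_i\le\eta(e_j-e_i)\le\eta(\theta y-e_i)=\dot y-\eta(e_i-y).
\]
Hence $\exp(\tau)(e_i-y)$ is non-increasing. It is non-positive at $t=0$, so $e_i\le y$ on $[0,T)$. \hfill$\square$

\end{document}
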